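# A Bohr Set Criterion for the Equilibrium and Implicit Parameters of a Hybrid Viscosity Approximation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid viscosity method of Yazdi and Hashemi Sababe for a common solution of a general system of variational inequalities, an equilibrium problem and countably many fixed point problems in a Hilbert space. We keep their assumptions on the viscosity coefficients $\alpha_n$, the contraction, the bifunction and the system. We admit every pointwise convergent sequence of nonexpansive mappings whose limit creates no new common solutions. We then determine exactly which equilibrium parameters $r_n\ge0$ and implicit parameters $t_n\in(0,1]$ give strong convergence for all solvable problems of this class: along every Bohr set, the local averages of $r_n^2/t_n$ must dominate $\alpha_n$ outside a set of small weighted density. In particular, $\alpha_nt_n=o(r_n^2)$ suffices. The equilibrium step may be confined to a suitable set of iterations of arbitrarily small positive density, whereas omitting it along any infinite arithmetic progression can destroy convergence. For W-mappings we prove convergence under weaker conditions.

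*Mathematics subject classification:* 47H10, 47J25, 47H09, 65J15, 43A60.

*Key words:* Equilibrium problem, Viscosity approximation, Fixed point, Variational inequality, Bohr set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $Fix(T)$ is the fixed point set of a mapping $T$. The equilibrium problem for a bifunction $\phi:C\times C\to\mathbb R$ has the solution set
$$EP(\phi)=\{x\in C:\phi(x,y)\ge0\ \text{ for all }y\in C\}.$$
Given $A,B:C\to H$ and $\nu,\mu>0$, the general system of variational inequalities of Ceng, Wang and Yao [6] asks for $x^*,y^*\in C$ such that
$$\langle \nu Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle \mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad(x\in C).$$
The first components of its solutions are the fixed points of $G=P_C(I-\nu A)P_C(I-\mu B)$, where $P_C$ is the metric projection.

Moudafi's viscosity method [13] was combined with equilibrium problems by Takahashi and Takahashi [17]. Aoyama et al. [1] treated countable families of mappings, and implicit viscosity rules were studied by Ke and Ma [11] and Cai et al. [5]. In 2023, Yazdi and Hashemi Sababe [18] proposed the scheme
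$$\begin{cases}
u_n=t_nx_n+(1-t_n)y_n,\\
r_n\phi(v_n,y)+\langle y-v_n,v_n-u_n\rangle\ge0\quad\text{for all }y\in C,\\
z_n=P_C(I-\mu B)v_n,\\
y_n=P_C(I-\nu A)z_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n,\qquad n\ge1,
\end{cases}\tag{1.1}$$
where $x_1,v_n\in C$, $f$ is a contraction and the $T_n$ are nonexpansive. We have multiplied their second line by $r_n$, so that $r_n=0$ is meaningful: it gives $v_n=u_n$, and the equilibrium step is skipped. They proved strong convergence to a point of
$$\Gamma=\bigcap_{n\ge1}Fix(T_n)\cap Fix(G)\cap EP(\phi).$$
Their hypotheses include
$$\inf_n r_n>0,\qquad \sum_n|r_{n+1}-r_n|<\infty,\qquad \inf_n t_n>0,\qquad \sum_n|t_{n+1}-t_n|<\infty,\tag{1.2}$$
and, with $T=\lim_nT_n$,
$$\sum_n\sup_{z\in K}\|T_{n+1}z-T_nz\|<\infty\ \text{ for bounded }K\subset C,\qquad Fix(T)=\bigcap_nFix(T_n).\tag{1.3}$$

The closest later work known to us is that of Sulaver [16]. When the $T_n$ are W-mappings, it removes the variation conditions and allows all $t_n\in(0,1]$. It retains $\inf_n r_n>0$, and it uses the averagedness of W-mappings.

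In this paper we replace (1.2) by one condition that is necessary and sufficient (Theorem 3.1), for a class of families larger than (1.3). The condition involves $r_n$ and $t_n$ only through $r_n^2/t_n$. Squares of resolvent parameters already occur in the proximal point theorem of Brézis and Lions [4].

The condition also depends on the arithmetic position of the indices at which $r_n^2/t_n$ is large. The reason is that a mapping which is not averaged can carry the iterates along an almost periodic orbit that lies in $EP(\phi)$ just when the equilibrium step is effective. For periodic controls, this kind of obstruction underlies Bauschke's hypothesis on fixed points of compositions [2]. Here Bohr sets take the place of periods.

The necessity part of Theorem 3.1 refers to the larger class. For three families of parameters, including power sequences and repetitive schedules, we show that the condition is necessary even for a single mapping, and hence under (1.3) (Corollary 3.2). In Section 4 we remove the lower bound on $r_n$ from the convergence theorem of [16]. Section 5 contains two examples.

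## 2. Preliminaries

We impose the usual conditions on $\phi$:

- $(A_1)$ $\phi(x,x)=0$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([3, 7]). *Assume $(A_1)$–$(A_4)$ and let $r>0$. For each $u\in H$ there is a unique $v=Q_ru\in C$ with $r\phi(v,y)+\langle y-v,v-u\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ is firmly nonexpansive, and $Fix(Q_r)=EP(\phi)$ is closed and convex.*

We put $Q_0=P_C$. If $r>0$ and $v=Q_ru$, then $v=Q_1(v+(u-v)/r)$. Hence
$$r\|v-Q_1v\|\le\|u-v\|\qquad(v=Q_ru,\ r\ge0).\tag{2.1}$$

An operator $A$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. Let $A$ be $\alpha$-ism, $B$ be $\beta$-ism, $\nu\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. Each of the four factors $S$ of $G$ satisfies
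$$\|Sx-Sy\|^2\le\|x-y\|^2-4c\|(I-S)x-(I-S)y\|^2,$$
where $c=\frac14\min\{1,2\alpha/\nu-1,2\beta/\mu-1\}$. Adding these inequalities shows that $G$ is nonexpansive and that
$$\|Gv-q\|^2\le\|v-q\|^2-c\|v-Gv\|^2\qquad(v\in C,\ q\in Fix(G)).\tag{2.2}$$

We use two conditions on $\{\alpha_n\}$, the second of which is the one in [18]:

- $(B_0)$ $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- $(B_1)$ condition $(B_0)$ holds and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$.

Under $(B_0)$, put
$$\pi_{p,n}=\prod_{j=n+1}^p(1-\alpha_j),\qquad w_{p,n}=\alpha_n\pi_{p,n}.$$
As $p\to\infty$, we have $\pi_{p,n}\to0$ for fixed $n$, and $\sum_{n=1}^pw_{p,n}=1-\pi_{p,0}\to1$.

**Definition 2.1.** The *weighted upper density* of $E\subset\mathbb N$ is
$$\overline d(E)=\limsup_{p\to\infty}\sum_{n\in E,\ n\le p}w_{p,n}.$$
A *mean* is a functional $L(s_n)=\lim_{p\to\mathcal U}\sum_{n\le p}w_{p,n}s_n$ on bounded real sequences, where $\mathcal U$ is a free ultrafilter on $\mathbb N$. We write $L(E)=L(1_E)$.

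For $\alpha_n=1/(n+1)$, $\overline d$ is the ordinary upper density. Every mean is linear and positive, lies between $\liminf$ and $\limsup$, and satisfies $L(E)\le\overline d(E)$. The use of such functionals for anchored iterations is classical; see [15].

The *barycenter* of a bounded sequence $\{v_n\}\subset C$ is the vector $m$ with $\langle m,z\rangle=L\langle v_n,z\rangle$ for all $z\in H$. It lies in $C$ by separation, and
$$L\|v_n-z\|^2=L\|v_n-m\|^2+\|m-z\|^2.\tag{2.3}$$
Taking $z=Sm$ gives, for nonexpansive $S:C\to C$,
$$L\|v_n-Sv_n\|=0\ \Longrightarrow\ Sm=m.\tag{2.4}$$

Call $l\in\mathbb N$ *$N$-regular* if $\alpha_n\le2\alpha_{n'}$ for all $n,n'\in[l,l+N)$ and $\prod_{l\le n<l+N}(1-\alpha_n)\ge\frac12$.

**Lemma 2.2.** *Assume $(B_1)$. Then every mean is shift invariant. For each $N$, the integers that are not $N$-regular form a set of weighted upper density zero.*

*Proof.* We have
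$$\sum_{n<p}|w_{p,n+1}-w_{p,n}|\le\sum_{n<p}\pi_{p,n+1}|\alpha_{n+1}-\alpha_n|+\sum_{n<p}w_{p,n+1}\alpha_n\to0.$$
Since $w_{p,1}\to0$ and $w_{p,p}\to0$, summation by parts gives $L(s_{n+1})=L(s_n)$.

If a large $l$ is not $N$-regular, then $\alpha_l\le3\sum_{l\le n<l+N}|\alpha_{n+1}-\alpha_n|$. So $\alpha_l$ is summable over these $l$, and dominated convergence gives the second assertion. □

**Definition 2.2.** For $\omega\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $|\omega|$ be the largest distance of a coordinate from $\mathbb Z$. A *Bohr set* is a set
$$\mathcal B=\mathcal B(\theta,\varepsilon)=\{k\in\mathbb Z:|k\theta|<\varepsilon\},\qquad d\ge1,\ \theta\in\mathbb T^d,\ \varepsilon>0.$$
We write $\mathcal B_N=\mathcal B\cap[0,N)$.

Each subgroup $N\mathbb Z$, $N\ge1$, is a Bohr set, and a finite intersection of Bohr sets contains a Bohr set. A Bohr set is symmetric and contains $0$. By compactness of $\mathbb T^d$, finitely many of its translates cover $\mathbb Z$, so it has bounded gaps.

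**Lemma 2.3** (Bohr–Bochner; see [9, Chapter 4]). *If the translates of a bounded function $\psi:\mathbb Z\to\mathbb R$ form a totally bounded subset of $\ell^\infty(\mathbb Z)$, then $\psi$ is a uniform limit of trigonometric polynomials. In particular, $\{k:|\psi(k)-\psi(0)|<s\}$ contains a Bohr set for every $s>0$.*

## 3. Main Results

Fix $\alpha,\beta>0$, $\nu\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. We call a problem $(H,C,\phi,A,B,f,\{T_n\})$ *admissible* if:

- $\phi$ satisfies $(A_1)$–$(A_4)$, $A$ is $\alpha$-ism and $B$ is $\beta$-ism;
- $f:C\to C$ is a $\kappa$-contraction for some $\kappa\in[0,1)$;
- the $T_n:C\to C$ are nonexpansive and converge pointwise to a mapping $T$, and
$$Fix(T)\cap Fix(G)\cap EP(\phi)=\Gamma\ne\emptyset.$$

Every problem covered by [18, Theorem 3.1] is admissible. Since $\Gamma$ is closed and convex, there is a unique $q=P_\Gamma f(q)$. It is the point of $\Gamma$ satisfying
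$$\langle f(q)-q,x-q\rangle\le0\qquad(x\in\Gamma).\tag{3.1}$$
Put
$$\delta_n=\frac{r_n^2}{t_n},\qquad E(\mathcal B,M,N)=\Big\{n\in\mathbb N:\ \frac1N\sum_{k\in\mathcal B_N}\delta_{n+k}\le M\alpha_n\Big\}.$$

**Theorem 3.1.** *Let $\{\alpha_n\}$ satisfy $(B_1)$, and let $t_n\in(0,1]$ and $r_n\ge0$. The following are equivalent.*

(a) *For every admissible problem and every $x_1\in C$, the sequence $\{x_n\}$ generated by (1.1) converges strongly to $q=P_\Gamma f(q)$.*

(b) *Every Bohr set $\mathcal B$ satisfies*
$$\lim_{N\to\infty}\overline d\big(E(\mathcal B,M,N)\big)=0\qquad\text{for all }M>0.\tag{3.2}$$

*If* (b) *fails, then every infinite-dimensional $H$ carries an admissible problem for which no initial point gives $x_n\to q$. In this problem $C=H$, $f$ is constant, and the $T_n$ are orthogonal operators converging in operator norm.*

The proof rests on five lemmas. The first is essentially [16, Lemma 4.1], and we include its short proof.

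**Lemma 3.1.** *Let $x\in C$, $t\in(0,1]$ and $r\ge0$. The equations $u=tx+(1-t)y$, $v=Q_ru$, $y=Gv$ have a unique solution. For $q\in Fix(G)\cap EP(\phi)$ and $D=\|x-q\|^2-\|y-q\|^2$,*
$$\|u-v\|^2+c\|v-y\|^2\le tD,\qquad \frac c2\|x-y\|^2\le D,\qquad \frac{r^2}t\|v-Q_1v\|^2\le D.\tag{3.3}$$

*Proof.* The mapping $y\mapsto GQ_r(tx+(1-t)y)$ is a $(1-t)$-contraction of $C$, which gives the first assertion. By (2.2) and firm nonexpansiveness,
$$\begin{aligned}\|y-q\|^2+c\|v-y\|^2+\|u-v\|^2&\le\|u-q\|^2\\&=t\|x-q\|^2+(1-t)\|y-q\|^2-t(1-t)\|x-y\|^2.\end{aligned}$$
This proves the first inequality. Moreover,
$$\|u-v\|^2+c\|v-y\|^2\ge\tfrac c2\|u-y\|^2=\tfrac c2t^2\|x-y\|^2.$$
Thus $D\ge(1-t+ct/2)\|x-y\|^2$, which gives the second inequality. The third follows from the first and (2.1). □

In Lemmas 3.2 and 3.4 we require only $(B_0)$ of $\{\alpha_n\}$, and the $T_n$ may be any nonexpansive self-mappings of $C$ with $\Gamma\neq\emptyset$. We write
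$$h=f(q)-q,\qquad \Delta_n=\|x_n-q\|^2-\|T_ny_n-q\|^2.$$
Since $\|T_ny_n-q\|\le\|y_n-q\|$, the estimates (3.3) hold at step $n$ with $\Delta_n$ in place of $D$.

**Lemma 3.2.** *The sequences $\{x_n\}$, $\{y_n\}$ and $\{v_n\}$ are bounded, and*
$$\begin{aligned}\|x_{p+1}-q\|^2+\sum_{n\le p}\pi_{p,n}(1-\alpha_n)\Delta_n\le{}&\pi_{p,0}\|x_1-q\|^2\\&+\sum_{n\le p}w_{p,n}\big(\kappa^2\|x_n-q\|^2+2\langle h,x_{n+1}-q\rangle\big).\end{aligned}\tag{3.4}$$
*There is a constant $K_0$ such that, for every $k\ge0$ and every mean $L$,*
$$\limsup_{p\to\infty}\sum_{n\le p}\pi_{p,n}\Delta_{n+k}\le K_0,\qquad L(\Delta_{n+k})=0.\tag{3.5}$$

*Proof.* By Lemma 3.1, $\|y_n-q\|\le\|x_n-q\|$, and hence $\|v_n-q\|\le\|u_n-q\|\le\|x_n-q\|$. Also,
$$\|x_{n+1}-q\|\le(1-(1-\kappa)\alpha_n)\|x_n-q\|+\alpha_n\|h\|.$$
Boundedness follows by induction.

Write $x_{n+1}-q=\big[\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(T_ny_n-q)\big]+\alpha_nh$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity give
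$$\|x_{n+1}-q\|^2\le(1-\alpha_n)(\|x_n-q\|^2-\Delta_n)+\alpha_n\big(\kappa^2\|x_n-q\|^2+2\langle h,x_{n+1}-q\rangle\big).$$
Iterating yields (3.4).

Since $\sup_n\alpha_n<1$, it follows that $K_0=\sup_p\sum_{n\le p}\pi_{p,n}\Delta_n$ is finite. Now $\pi_{p,n}\le\pi_{p+k,n+k}/\pi_{p+k,p}$ and $\pi_{p+k,p}\to1$ as $p\to\infty$. This proves the first part of (3.5). That part gives $L(\Delta_{n+k})\le K_0\sup_{n\ge n_0}\alpha_n$ for every $n_0$, which proves the second. □

The next lemma is the source of the Bohr sets. Its proof passes to a stationary process, as in Furstenberg's correspondence principle [10]. It then uses the fact that a nonexpansive mapping is isometric on its recurrent part; compare [8].

**Lemma 3.3.** *Let $L$ be a shift invariant mean, and let $T:C\to C$ be nonexpansive with a fixed point. Let $\{v_n\}\subset C$ be bounded, with barycenter $m$, and suppose that*
$$L\big((\|v_{n+1}-Tz\|-\|v_n-z\|)_+\big)=0\qquad(z\in C).\tag{3.6}$$
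*Then $Tm=m$. Moreover, for all $e\in H$ and $\varepsilon>0$ there is a Bohr set $\mathcal B$ such that*
$$L\Big\{n:\max_{k\in\mathcal B_N}|\langle e,v_{n+k}-v_n\rangle|\ge\varepsilon\Big\}\le\varepsilon\qquad\text{for all }N.\tag{3.7}$$

*Proof.* By boundedness, (3.6) also holds with both norms squared. Thus $L\|v_n-Tm\|^2\le L\|v_n-m\|^2$, and (2.3) gives $Tm=m$.

After a translation we may assume $T0=0$. Then (3.6) with $z=0$ and shift invariance give $L\big|\|v_{n+1}\|^2-\|v_n\|^2\big|=0$. Consequently
$$L\big(\Phi_z(v_n,v_{n+1})_+\big)=0,\quad\text{where }\ \Phi_z(x,x')=\|Tz\|^2-\|z\|^2-2\langle x',Tz\rangle+2\langle x,z\rangle.\tag{3.8}$$

*An invariant measure.* Let $K\subset C$ be the closed convex hull of $\{v_n\}$. It is norm separable, and it is compact and metrizable in the weak topology. Its weak and norm Borel sets coincide. Give $K^{\mathbb N_0}$ the product of the weak topologies. By the Riesz theorem, there is a shift invariant Borel probability $\mathbb P$ on this space such that
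$$\int F\,d\mathbb P=L\big(F(v_n,v_{n+1},\dots)\big)$$
for all continuous $F$. Approximating indicators from above gives
$$L\{n:(v_n,v_{n+1},\dots)\in\Xi\}\le\mathbb P(\Xi)\qquad\text{for closed }\Xi.\tag{3.9}$$

Let $X_0,X_1,\dots$ be the coordinates. The function $\Phi_z(x,x')$ is weakly continuous in $(x,x')$ and norm continuous in $z$. Apply (3.8) to a countable dense set of points $z\in K$. It follows that, almost surely, $\Phi_z(X_0,X_1)\le0$ for all $z\in K$. The choice $z=X_0$ gives
$$\|X_1-TX_0\|^2\le\|X_1\|^2-\|X_0\|^2.$$
The right side has expectation zero. By stationarity, $X_k=T^kX_0$ for all $k$, almost surely.

*Almost periodicity on the support.* Let $\sigma$ be the law of $X_0$. Let $Z\subset K$ be its support in the norm topology, so that $\sigma(Z)=1$. Write $K(z,s)=\{x\in K:\|x-z\|<s\}$. Since $T$ is nonexpansive and preserves $\sigma$,
$$\sigma(K(T^jz,s))\ge\sigma(K(z,s))>0\qquad(z\in Z,\ s>0,\ j\ge0).\tag{3.10}$$
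In particular, $TZ\subset Z$. The continuous nonnegative function $\|x-y\|-\|Tx-Ty\|$ has integral zero for $\sigma\otimes\sigma$. Hence $T$ is an isometry on $Z$.

Fix $z\in Z$ and put $\psi(k)=\|T^{|k|}z-z\|$. Then $\psi(i-j)=\|T^iz-T^jz\|$ for $i,j\ge0$. So $\psi(i-j)$ is a translation invariant pseudometric on $\mathbb Z$. By (3.10), a $2s$-separated set has at most $1/\sigma(K(z,s))$ elements, so this pseudometric is totally bounded. Since $\sup_k|\psi(k+i)-\psi(k+j)|\le\psi(i-j)$, Lemma 2.3 shows that $\{k:\psi(k)<s\}$ contains a Bohr set for each $s>0$.

*Conclusion.* Choose $s>0$ with $3s\|e\|<\varepsilon$. Choose finitely many $\zeta_i\in Z$ such that the union of the sets $K(\zeta_i,s)$ has measure at least $1-\varepsilon$. There is a Bohr set $\mathcal B$ with $\|T^k\zeta_i-\zeta_i\|<s$ for all $i$ and all nonnegative $k\in\mathcal B$. With probability at least $1-\varepsilon$, therefore, $\|X_k-X_0\|<3s$ for all these $k$ simultaneously. Now apply (3.9) to the closed set $\{\max_{k\in\mathcal B_N}|\langle e,X_k-X_0\rangle|\ge\varepsilon\}$. □

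**Lemma 3.4.** *Let $\{v_n\}$ be generated by (1.1), and let $m$ be its barycenter for a mean $L$. Suppose that, for all $e\in H$ and $\varepsilon>0$, some Bohr set satisfies both (3.2) and (3.7). Then $m\in EP(\phi)$.*

*Proof.* Put
$$e=m-Q_1m,\qquad e_n=v_n-Q_1v_n,\qquad g_n=\langle e,v_n-m\rangle+\|e\|^2.$$
Then $L(g_n)=\|e\|^2$. Since $I-Q_1$ is firmly nonexpansive,
$$\langle e_n-e,v_n-m\rangle\ge\|e_n-e\|^2\ge\|e\|^2-2\|e\|\|e_n\|.$$
Hence $g_n\le K_1\|e_n\|$ for some constant $K_1>0$. By (3.3),
$$\delta_n(g_n)_+^2\le K_1^2\Delta_n.\tag{3.11}$$

Given $\varepsilon>0$, take $\mathcal B$ from the hypothesis, and fix $M$ and $N$. Let $Y$ be the set of $n$ with $g_n\ge2\varepsilon$ that belong neither to $E(\mathcal B,M,N)$ nor to the set in (3.7). For $n\in Y$ and $k\in\mathcal B_N$ we have $g_{n+k}\ge\varepsilon$. So (3.11) gives
$$\varepsilon^2MN\alpha_n\le\varepsilon^2\sum_{k\in\mathcal B_N}\delta_{n+k}\le K_1^2\sum_{k=0}^{N-1}\Delta_{n+k}\qquad(n\in Y).$$
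Multiply by $\pi_{p,n}$, sum over $n\in Y\cap[1,p]$, and use (3.5). This gives $L(Y)\le K_0K_1^2/(M\varepsilon^2)$, and therefore
$$L\{n:g_n\ge2\varepsilon\}\le\varepsilon+\overline d\big(E(\mathcal B,M,N)\big)+\frac{K_0K_1^2}{M\varepsilon^2}.$$
Letting $N\to\infty$ and then $M\to\infty$, we see that the left side is at most $\varepsilon$. Thus $\|e\|^2=L(g_n)\le2\varepsilon+\varepsilon\sup_n|g_n|$. As $\varepsilon$ is arbitrary, $m=Q_1m$. □

For necessity, we attach a linear model to each Bohr set $\mathcal B=\mathcal B(\theta,\varepsilon)$. Let $\Omega$ be the closure of $\mathbb Z\theta$ in $\mathbb T^d$, with its Haar probability. Put
$$C=H=L^2(\Omega;\mathbb R)\oplus\mathbb Rb\oplus H',$$
where $b$ is a unit vector and $H'$ is any real Hilbert space, possibly $\{0\}$. Let $U$ be the orthogonal operator that acts as translation by $\theta$ on $L^2(\Omega)$, fixes $b$, and equals $-I$ on $H'$.

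In $L^2(\Omega)$, let $h$ be the constant function $1$, and let $e$ be the indicator of $\{|\omega|<\varepsilon/2\}$ scaled to norm one. Since $\mathbb Z\theta$ is dense in $\Omega$, we have $Fix(U)=\operatorname{span}\{h,b\}$. Also,
$$\langle h,U^ke\rangle=\langle h,e\rangle=:c_1>0\quad(k\in\mathbb Z),\qquad \langle e,U^ke\rangle=0\quad(k\notin\mathcal B).\tag{3.12}$$
With $Jx=\langle x,e\rangle b-\langle x,b\rangle e$, define
$$\phi(x,y)=\langle Jx,y-x\rangle,\qquad Ax=\frac{\langle x,b\rangle}{2\alpha}\,b,\qquad B=0,\qquad f\equiv h.$$
As $J$ is skew, $\phi$ satisfies $(A_1)$–$(A_4)$. The operator $A$ is $\alpha$-ism. We have $EP(\phi)=\{e,b\}^\perp$ and $Fix(G)=b^\perp$, so $Fix(U)\cap Fix(G)\cap EP(\phi)=\{0\}$. Thus any orthogonal operators $T_n\to U$ give an admissible problem with $\Gamma=\{0\}$ and $q=0$.

**Lemma 3.5.** *In this model, assume $(B_0)$. Let $\xi_n\perp b$ be unit vectors with $\xi_{n+1}=T_n\xi_n$. Suppose that, along some sequence $p=p_j\to\infty$,*
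$$\sup_j\sum_{n\le p}\pi_{p,n}\delta_n\langle e,\xi_n\rangle^2<\infty,\qquad \inf_j\sum_{n\le p}w_{p,n}\langle h,\xi_{n+1}\rangle>0.\tag{3.13}$$
*Then, for every $x_1$, the sequence $\{x_n\}$ does not converge strongly to $0$.*

*Proof.* Here $u_n=v_n+r_nJv_n$ and $v_n-y_n=\frac\nu{2\alpha}\langle v_n,b\rangle b$. Since $t_n(x_n-y_n)=u_n-y_n$ and $\xi_n\perp b$,
$$t_n\langle x_n-y_n,\xi_n\rangle=-r_n\langle v_n,b\rangle\langle e,\xi_n\rangle.$$
By (3.3), $\langle v_n,b\rangle^2\le K_2t_n\Delta_n$ with $K_2=4\alpha^2/(c\nu^2)$. Hence
$$\langle x_n-y_n,\xi_n\rangle^2\le K_2\,\delta_n\langle e,\xi_n\rangle^2\Delta_n.\tag{3.14}$$
Orthogonality of $T_n$ gives $\langle x_{n+1},\xi_{n+1}\rangle=\alpha_n\langle h,\xi_{n+1}\rangle+(1-\alpha_n)\langle y_n,\xi_n\rangle$. Iterating,
$$\sum_{n\le p}w_{p,n}\langle h,\xi_{n+1}\rangle=\langle x_{p+1},\xi_{p+1}\rangle-\pi_{p,0}\langle x_1,\xi_1\rangle+\sum_{n\le p}\pi_{p,n}(1-\alpha_n)\langle x_n-y_n,\xi_n\rangle.$$

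Suppose that $x_n\to0$. Then (3.4) gives $\sum_{n\le p}\pi_{p,n}\Delta_n\to0$. By (3.14), the Cauchy–Schwarz inequality and the first part of (3.13), the right side above tends to zero along $p_j$. This contradicts the second part of (3.13). □

**Proof of Theorem 3.1.** Steps 1–3 prove that (b) implies (a). Steps 4 and 5 prove the converse.

Assume (b), and put $\ell=\limsup_n\|x_n-q\|^2$. Choose a free ultrafilter along which $\|x_{p+1}-q\|^2\to\ell$. Let $L$ be the corresponding mean, which is shift invariant by Lemma 2.2. Let $m$ be the barycenter of $\{v_n\}$.

**Step 1.** *We show that $m\in Fix(G)$.* By (3.3), (3.5) and the Cauchy–Schwarz inequality,
$$L\|v_n-y_n\|=L\|x_n-v_n\|=0.\tag{3.15}$$
Since $y_n=Gv_n$, the claim follows from (2.4).

**Step 2.** *We show that $m\in\Gamma$.* For $z\in C$,
$$\|v_{n+1}-Tz\|-\|v_n-z\|\le\|v_{n+1}-x_{n+1}\|+\alpha_n\|f(x_n)-T_ny_n\|+\|y_n-v_n\|+\|T_nz-Tz\|.$$
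Each term on the right has mean zero, so (3.6) holds. The mapping $T$ is nonexpansive and fixes $q$. Lemma 3.3 gives $Tm=m$ and provides Bohr sets satisfying (3.7). By (b) and Lemma 3.4, $m\in EP(\phi)$. Admissibility now gives $m\in\Gamma$.

**Step 3.** *We show that $x_n\to q$.* By shift invariance, (3.15) and (3.1),
$$L\langle h,x_{n+1}-q\rangle=\langle h,m-q\rangle\le0.$$
Passing to the ultrafilter limit in (3.4) gives $\ell\le\kappa^2\ell$. Hence $\ell=0$.

**Step 4.** *We select windows on which the equilibrium step is weak.* Suppose (b) fails. Then there are $\mathcal B$, $M$, $\eta>0$ and integers $2\le N_1<N_2<\cdots$ with $\overline d(E(\mathcal B,M,N_j))>\eta$ for all $j$.

Put $p_0=0$. Given $p_{j-1}$, let $E_j$ consist of the $N_j$-regular elements of $E(\mathcal B,M,N_j)$ that exceed $p_{j-1}$. By Lemma 2.2, there is $p$ with $\sum_{n\in E_j,\,n\le p}w_{p,n}>\eta$. Cover $E_j\cap[1,p]$ by disjoint integer intervals $[l,l+N_j)$, each starting at the least element not yet covered. We call these intervals the windows of stage $j$.

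Let $p_j$ be the larger of $p$ and the last integer in the last window. By regularity, $\pi_{p_j,p}\ge\frac12$. Thus the windows of stage $j$ have total weight greater than $\eta/2$ for the weights $w_{p_j,n}$. All windows of stages at most $j$ lie in $[1,p_j]$, and all later windows lie beyond $p_j$.

Let $W=[l,l+N)$ be any window contained in $[1,p_j]$. On $W$, each of $\alpha_n$ and $\pi_{p_j,n}$ varies by a factor of at most $2$. Since $l\in E(\mathcal B,M,N)$, we obtain
$$\sum_{k\in\mathcal B_N}\pi_{p_j,l+k}\delta_{l+k}\le4M\sum_{n\in W}w_{p_j,n},\qquad \min_{n\in W}w_{p_j,n}\ge\frac1{4N}\sum_{n\in W}w_{p_j,n}.\tag{3.16}$$

**Step 5.** *We construct the mappings.* Take the model of $\mathcal B$ with $H'\ne\{0\}$. Since $L^2(\Omega)$ is separable, every infinite-dimensional Hilbert space has this form. Fix a unit vector $a\in H'$. Outside the windows, put $\xi_n=(-1)^na$. For a window $[l,l+N)$, put
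$$\xi_{l+k}=\sin\vartheta_k\,U^ke+(-1)^{l+k}\cos\vartheta_k\,a,\qquad \vartheta_k=\frac\pi N\min\{k,N-k\},\qquad0\le k\le N.$$
These definitions are consistent because $\vartheta_0=\vartheta_N=0$.

For $n=l+k$ in this window, a rotation $R_n$ through an angle at most $\pi/N$ in the plane of $U^{k+1}e$ and $a$ takes $U\xi_n$ to $\xi_{n+1}$. Extend $R_n$ by the identity on the orthogonal complement, and put $R_n=I$ outside the windows. Then $T_n=R_nU$ is orthogonal, $T_n\xi_n=\xi_{n+1}$, and $\|T_n-U\|\to0$.

By (3.12), $\langle e,\xi_n\rangle=0$ unless $n\in l+\mathcal B_N$ for some window $[l,l+N)$. By (3.16), the first sum in (3.13) is therefore at most $4M$.

All the numbers $\langle h,\xi_n\rangle$ are nonnegative. On a window $W$ of length $N\ge2$,
$$\sum_{n\in W}\langle h,\xi_{n+1}\rangle=c_1\sum_{k=1}^N\sin\frac{\pi k}N=c_1\cot\frac\pi{2N}\ge\frac{c_1N}2.$$
By (3.16), the second sum in (3.13) is at least $c_1\eta/16$. Lemma 3.5 shows that no initial point gives $x_n\to q$. □

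**Corollary 3.1.** *Assume $(B_1)$, $t_n\in(0,1]$, $r_n\ge0$ and $r_n^2/(\alpha_nt_n)\to\infty$. Then (1.1) converges strongly to $q$ for every admissible problem.*

*Proof.* Since $0\in\mathcal B$, every set $E(\mathcal B,M,N)$ is finite. □

**Remark 3.1.** Under (1.2) we have $\inf_n\delta_n>0$, so Corollary 3.1 already contains [18, Theorem 3.1]. It needs none of the four conditions in (1.2), and it weakens both conditions in (1.3).

The mappings built in Step 5 need not satisfy (1.3). In the next result a single mapping suffices. Call $S\subset\mathbb N$ *repetitive* if, for every finite $F\subset S$, every sufficiently long interval in $\mathbb N$ contains a translate of $F$ lying in $S$. Periodic sets, and more generally sets with a uniformly recurrent indicator sequence, are repetitive.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let* (a′) *be statement* (a) *restricted to problems in which $T_n=T$ for all $n$.*

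(i) *If $\delta_n/\alpha_n\to\lambda\in[0,\infty]$, then each of* (a) *and* (a′) *is equivalent to $\lambda=\infty$.*

(ii) *Let $S$ be repetitive, and suppose that $\delta_n/\alpha_n$ tends to infinity on $S$ and is bounded off $S$. Then each of* (a) *and* (a′) *holds if and only if $S$ meets every translate of every Bohr set.*

(iii) *Let $\alpha_n=1/(n+1)$ and $\delta_n=\alpha_n\Lambda_n$, where the $\Lambda_n\ge0$ are independent and identically distributed. If $\mathbb E\Lambda_1=\infty$, then* (a) *holds almost surely. If $\mathbb E\Lambda_1<\infty$, then* (a′) *fails almost surely.*

*Proof.* Clearly (a) implies (a′). In the model of $\mathcal B$, take $H'=\{0\}$, $T_n=U$ and $\xi_n=U^{n-l}e$ with $l\in\mathbb Z$. By (3.12) and Lemma 3.5, (a′) fails whenever
$$\sup_p\sum_{n\in l+\mathcal B,\ 1\le n\le p}\pi_{p,n}\delta_n<\infty.\tag{3.17}$$
This proves all three negative assertions. In (i) take $\mathcal B=\mathbb Z$. In (ii) take a translate $l+\mathcal B$ that misses $S$. In (iii) take $\mathcal B=\mathbb Z$ and use the strong law of large numbers.

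The positive assertion in (i) is Corollary 3.1.

For (ii), let $\mathcal B=\mathcal B(\theta,\varepsilon)$. Cover $\mathbb Z$ by finitely many translates of $\mathcal B(\theta,\varepsilon/2)$, and pick a point of $S$ in each. This gives a finite $F\subset S$ with $F+\mathcal B=\mathbb Z$. For large $N$, each interval $[n,n+N)$ contains a translate of $F$ lying in $S$. By symmetry of $\mathcal B$, there is then $k\in\mathcal B_N$ with $n+k\in S$. If $n$ is large and $N$-regular, then $\delta_{n+k}>2MN\alpha_{n+k}\ge MN\alpha_n$. By Lemma 2.2, $\overline d(E(\mathcal B,M,N))=0$.

For (iii), we may take $M$ to be an integer. Apart from finitely many elements, $E(\mathcal B,M,N)$ is contained in $\{n:\sum_{k\in\mathcal B_N}\Lambda_{n+k}\le2MN\}$. By the ergodic theorem, this set almost surely has density
$$\mathbb P\big(\Lambda_1+\dots+\Lambda_{|\mathcal B_N|}\le2MN\big).$$
There are only countably many triples $(\mathcal B_N,M,N)$, so one null set serves for all of them. Since $\liminf_N|\mathcal B_N|/N>0$ and $\mathbb E\Lambda_1=\infty$, the probability tends to zero as $N\to\infty$. □

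**Remark 3.2.** Let $\alpha_n=(n+1)^{-s}$, $t_n=n^{-\tau}$ and $r_n=n^{-\rho}$, with $0<s\le1$ and $\tau,\rho\ge0$. By (i), convergence for all problems holds exactly when $2\rho<s+\tau$, both for the admissible class and for the class of [18].

If $r_n=0$ on a residue class modulo $N$ from some index on, then (3.17) holds with $\mathcal B=N\mathbb Z$. Convergence then fails for a single orthogonal mapping of $\mathbb R^{N+1}$, however large the other $r_n$ are.

## 4. Applications

For W-mappings [14], only the Bohr set $\mathbb Z$ is needed, and $(B_0)$ can replace $(B_1)$. We use the variable weights of [16].

Let $T_1,T_2,\dots$ be arbitrary nonexpansive self-mappings of $C$. Let $m_n\to\infty$ be positive integers, and let $\lambda_{n,j}\in(0,1)$, $1\le j\le m_n$, satisfy
$$0<\liminf_n\lambda_{n,j}\le\limsup_n\lambda_{n,j}<1\qquad\text{for each }j.\tag{4.1}$$
Define
$$U_{n,m_n+1}=I,\qquad U_{n,j}=\lambda_{n,j}T_jU_{n,j+1}+(1-\lambda_{n,j})I,\qquad W_n=U_{n,1}.$$

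**Theorem 4.1.** *Let $\phi,A,B,f,\nu,\mu$ be as in Section 3, and suppose that $\Gamma=\bigcap_jFix(T_j)\cap Fix(G)\cap EP(\phi)\ne\emptyset$. Assume $(B_0)$, (4.1), $t_n\in(0,1]$, $r_n\ge0$, and (3.2) for $\mathcal B=\mathbb Z$. Then (1.1), with $W_n$ in place of $T_n$, converges strongly to $q=P_\Gamma f(q)$.*

*Proof.* Each $W_n$ is nonexpansive and fixes $q$. The proofs of Lemmas 3.2 and 3.4 use nothing else about the mappings, so these lemmas apply with $\Delta_n=\|x_n-q\|^2-\|W_ny_n-q\|^2$.

We first recall the estimate of [16, Theorem 3.1]. Fix $n$, and put
$$h_j=T_jU_{n,j+1}y_n-y_n,\qquad d_j=\|y_n-q\|^2-\|U_{n,j}y_n-q\|^2\ge0.$$
Expanding the convex combination gives
$$d_j\ge\lambda_{n,j}d_{j+1}+\lambda_{n,j}(1-\lambda_{n,j})\|h_j\|^2.$$
Since $d_1\le\Delta_n$, condition (4.1) gives $\|h_j\|^2=O(\Delta_n)$ for each fixed $j$ as $n\to\infty$. Moreover, $\|W_ny_n-y_n\|\le\|h_1\|$ and $\|T_jy_n-y_n\|\le\|h_j\|+\|h_{j+1}\|$.

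Choose $\ell$, $L$ and $m$ as in the proof of Theorem 3.1; now $L$ need not be shift invariant. By (3.3) and (3.5), we have (3.15) and $L\|T_jy_n-y_n\|=0$ for each $j$. The sequences $\{v_n\}$ and $\{y_n\}$ have the same barycenter, so (2.4) gives $m\in Fix(G)\cap\bigcap_jFix(T_j)$.

Next,
$$\|x_{n+1}-v_n\|=O\big(\alpha_n+\sqrt{\Delta_n}\big),\qquad \|v_{n+1}-v_n\|=O\big(\alpha_n+\sqrt{\Delta_n}+\sqrt{\Delta_{n+1}}\big).$$
By (3.5), $L\|x_{n+1}-v_n\|=0$ and $L\|v_{n+k}-v_n\|=0$ for every $k$. Thus (3.7) holds with $\mathcal B=\mathbb Z$, and Lemma 3.4 gives $m\in\Gamma$. Finally, $L\langle h,x_{n+1}-q\rangle=\langle h,m-q\rangle\le0$. So (3.4) gives $\ell\le\kappa^2\ell$, and $\ell=0$. □

**Remark 4.1.** The case $\inf_nr_n>0$ is the convergence theorem [16, Theorem 4.3], which contains [18, Theorem 4.1]. Theorem 4.1 also covers $\alpha_nt_n=o(r_n^2)$, and schedules in which $r_n$ is bounded away from zero only on a set with bounded gaps.

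## 5. Numerical Test

Both examples reduce to scalar recursions, and the values shown come from closed formulas. We take $C=H=\mathbb R^2$, $\alpha_n=1/(n+1)$ and $B=0$. In both cases $\Gamma=\{0\}$.

**Example 5.1.** Let $\phi(x,y)=x^1y^2-x^2y^1$, where superscripts denote coordinates. Let $Ax=(0,x^2)$, $\nu=1$, $T_n=I$, $f\equiv(1,0)$ and $x_1=(1,0)$. The iterates stay on the first axis, and solving the implicit step gives $y_n=x_n/(1+\delta_n)$.

Take $r_n=1/n$. For $t_n=1/n$ we get $\|x_n\|=(n+1)/(2n)$. For $t_n=1/n^2$ we get $\|x_n\|=(2-2^{1-n})/n$.

*Table 5.1: Values of $\|x_n\|$ for $r_n=1/n$.*

| $n$ | $t_n=1/n$ | $t_n=1/n^2$ |
|---|---|---|
| 1 | 1.0000 | 1.0000 |
| 5 | 0.6000 | 0.3875 |
| 10 | 0.5500 | 0.1998 |
| 100 | 0.5050 | 0.0200 |
| limit | 0.5 | 0 |

The first choice lies on the boundary $2\rho=s+\tau$ of Remark 3.2, and the second satisfies $2\rho<s+\tau$. This compares limits and not costs, since a small $t_n$ can make the implicit equation harder to solve.

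**Example 5.2.** Fix $\gamma\in(0,1)$. Let $S$ be the set of $n$ for which the fractional part of $n^2\sqrt2$ lies in $(0,\gamma)$. By Weyl's theorem, $S$ has density $\gamma$. We claim that $r_n=1_S(n)$ satisfies (b).

Given $\mathcal B(\theta,\varepsilon)$, choose a continuous $\psi\ge0$ supported in $\{|\omega|<\varepsilon\}$ with $\psi(0)>0$. Choose a continuous $\chi\ge0$ on $\mathbb T$, supported in $(0,\gamma)$, with integral $1$. By van der Corput's inequality [12, Chapter 1], for each integer $j\ne0$,
$$\frac1N\sum_{k=0}^{N-1}\exp\big(2\pi i(j\sqrt2k^2+sk)\big)\to0\qquad\text{uniformly in }s\in\mathbb R.$$
Approximating $\psi$ and $\chi$ by trigonometric polynomials, we obtain
$$\frac1N\sum_{k=0}^{N-1}\psi(k\theta)\big(\chi((n+k)^2\sqrt2)-1\big)\to0\qquad\text{uniformly in }n.$$
The averages of $\psi(k\theta)$ have a positive lower limit, because Bohr sets have bounded gaps. For large $N$, every set $n+\mathcal B_N$ therefore meets $S$, and $E(\mathcal B,M,N)$ is finite. This proves the claim. So this schedule works for all admissible problems, however small $\gamma$ is.

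For a concrete comparison, let $T_n(x^1,x^2)=(x^2,x^1)$, $\phi(x,y)=\frac12((y^1)^2-(x^1)^2)$, $A=0$, $t_n=1$, $f\equiv(1,1)$ and $x_1=(1,1)$. Then $nx_n=(a_n,a_{n+1}-1)$, where
$$a_1=1,\qquad a_2=2,\qquad a_{n+2}=2+\frac{a_n}{1+r_n}.$$
For $r_n=1_S(n)$, both parity classes meet $S$ with bounded gaps, so $\|x_n\|=O(1/n)$. If the equilibrium step is performed at the odd iterations only, then $a_n=n$ and $\|x_n\|\ge1$ for every even $n$.

## 6. Conclusions

Under $(B_1)$, the scheme (1.1) converges strongly to the viscosity solution of every admissible problem exactly when $r_n^2/t_n$ satisfies (3.2) for every Bohr set. This replaces the lower bounds and variation conditions of [18] on $r_n$ and $t_n$. For the narrower class (1.3), the condition is always sufficient, and it is necessary in the cases of Corollary 3.2. We do not claim its necessity in that class for arbitrary parameters. For W-mappings, the condition for the single Bohr set $\mathbb Z$ is sufficient under $(B_0)$ and (4.1).

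## References

[1] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.* **67** (2007), 2350–2360.

[2] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, *J. Math. Anal. Appl.* **202** (1996), 150–159.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* **63** (1994), 123–145.

[4] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* **29** (1978), 329–345.

[5] G. Cai, Y. Shehu and O.S. Iyiola, The modified viscosity implicit rules for variational inequality problems and fixed point problems of nonexpansive mappings in Hilbert spaces, *RACSAM* **113** (2019), 3545–3562.

[6] L.C. Ceng, C. Wang and J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.* **67** (2008), 375–390.

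[7] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* **6** (2005), 117–136.

[8] C.M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.* **13** (1973), 97–106.

[9] G.B. Folland, *A Course in Abstract Harmonic Analysis*, CRC Press, 1995.

[10] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton Univ. Press, 1981.

[11] Y. Ke and C. Ma, The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces, *Fixed Point Theory Appl.* **2015**:190 (2015).

[12] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

[14] K. Shimoji and W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, *Taiwanese J. Math.* **5** (2001), 387–404.

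[15] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.* **125** (1997), 3641–3645.

[16] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable W-mapping systems, preprint, arXiv:2612.42517.

[17] S. Takahashi and W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, *J. Math. Anal. Appl.* **331** (2007), 506–515.

[18] M. Yazdi and S. Hashemi Sababe, A hybrid viscosity approximation method for a common solution of a general system of variational inequalities, an equilibrium problem, and fixed point problems, *J. Comput. Math.* **41** (2023), 153–172.
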